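# Latency and timeliness with adaptive uplink selection in multi-hop satellite networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a chain of relay satellites, the natural way to keep the Age of Information (AoI) low is to uplink every update to the satellite that serves the ground station. We determine how much better one can do. The chain consists of $K$ lossless First Come First Served (FCFS) exponential queues with equal rates, fed by Poisson updates at a given utilization $\rho<1$. Each update may be assigned, when generated, to any satellite, using instantaneous queue information. Within universal constant factors, the minimum average AoI of the aggregated flow is
$$\frac1\rho+\log_2\frac1{1-\rho}+\frac1{K(1-\rho)}$$
mean service times. In heavy traffic, long chains therefore gain a factor of order $K$ over direct uplinking, until a logarithmic floor is reached. A threshold policy attains this order with asymptotically minimal mean delay as $\rho\to1$. The matching lower bound holds for all causal policies.

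## I. Introduction

Low Earth Orbit constellations collect status updates from remote devices and relay them to the few satellites that see a ground station. Every relay adds a buffer, which affects both the network delay and the AoI, the age of the freshest update delivered so far [2]. Soret, Ravikanti and Popovski [1] modeled this scenario by FCFS M/M/1 queues in series, with ground traffic entering at several nodes. For two nodes, they send a fixed fraction $p$ of the traffic through the first one, and find that the AoI improves as $p$ decreases. Their best case, $p=0$, is a single M/M/1 queue. With unit service rate, its average AoI is [2]
$$1+\frac1\rho+\frac{\rho^2}{1-\rho}.\tag{1}$$

The AoI of FCFS chains has also been computed for two nodes [3], bounded under cross traffic and erasures [4], and studied through updates that arrive already aged [5]. Random splitting between parallel queues is analyzed in [6]. In these works the routes do not react to the queues. The growth of (1) as $\rho\to1$ disappears if nodes may preempt old packets [7], [8]. Similarly, a queue that may delete a fixed fraction of its input can be kept at length of order $\log\frac1{1-\rho}$ [9].

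We keep the network of [1], with no priorities, losses or deliberate idling, and only make the choice of the uplink satellite adaptive. The first nodes then become useful: they store the backlog while fresh updates bypass it. They are imperfect storage, because each of them transmits whenever it can, as fast as the last node. We show that $K$ such nodes reduce the heavy-traffic AoI by a factor of order $K$, down to a logarithmic floor, and that no policy does better. The main lower bound links latency and timeliness: the average AoI is always at least a constant times the mean delay divided by $K$. We know of no earlier bounds for this control problem.

Section II gives the model and two comparison lemmas. Section III derives the lower bounds, Section IV constructs the matching policy, and Section V concludes.

## II. Setting up the problem

### A. System model

Updates are generated at the points of a Poisson process $A$ of rate $\rho=1-\varepsilon\in(0,1)$. Node $k$ has an infinite FCFS buffer and a Poisson service process $S_k$ of rate $1$. These processes are independent. At a point of $S_k$, the first packet in node $k$ moves to node $k+1$, or is delivered if $k=K$. If the node is empty, the point is *wasted*.

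A *policy* assigns each update to an entry node at its generation time, using the past of the system and independent randomization. The network starts empty. Let $Q_k(t)$ be the number of packets in node $k$, and let $D_k$ be its departure process. Put $N_k=Q_1+\dots+Q_k$, $N_0=0$ and $N=N_K$.

The AoI is $\Delta(t)=t-u(t)$, where $u(t)$ is the latest generation time among delivered updates, or $0$ if there is none. For a process $Z$, write
$$\bar Z=\limsup_{\tau\to\infty}\frac1\tau\int_0^\tau E[Z(t)]\,dt .$$
The average AoI is $\bar\Delta$, and $\Delta^*(K,\rho)$ is its infimum over policies. Following Little's law, the mean delay is $\bar T=\bar N/\rho$.

For a point process $M$, $M(s,t)$ counts its points in $(s,t]$, and $M\subset M'$ means inclusion of the sets of points. The letters $c,C$ denote positive universal constants, which may change between lines.

We use two standard facts.

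*Monotonicity.* Suppose two queues share their service points. If the first starts with no more packets and its input is contained in that of the second, then it never has more packets, and its output is contained in that of the second.

*Equilibrium* [10], [11]. Feed $n$ nodes at node 1 by a Poisson process of rate $1-\eta$. In steady state the output is Poisson of rate $1-\eta$, and the queue lengths are independent with law $\eta(1-\eta)^j$, $j\ge0$. Their sum $G_{n,\eta}$ has mean $n(1-\eta)/\eta$. Since $E[e^{\eta G_{1,\eta}/2}]\le2$,
$$\Pr(G_{n,\eta}\ge x)\le 2^ne^{-\eta x/2}.\tag{2}$$

### B. Comparison of chains

Fix a time $r$. We start two auxiliary chains at $r$, both driven by the same $S_k$.

- The *saturated chain* has infinitely many packets in node 1, empty other nodes, and no arrivals. Its queue lengths are $Q_k^{\rm sat}$ and its departure processes are $L_k^r$.
- The *restarted chain* is empty at $r$ and receives all later points of $A$ at node 1. Its quantities carry a hat.

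For any chain driven by the $S_k$, define its *flush times* as follows: $\sigma_0=r$, and $\sigma_k$ is the first wasted point of $S_k$ after $\sigma_{k-1}$. By time $\sigma_k$, every packet that was in nodes $1,\dots,k$ at time $r$ has left node $k$, whatever the order of service.

The next two lemmas are queueing forms of ideas from last-passage percolation: local comparison with equilibrium [12], and perturbation of the equilibrium density [13], [14].

**Lemma 1.** *For any state at time $r$ and any external arrivals:*

*(a) $L_k^r\subset D_k$ on $(r,\sigma_k)$.*

*(b) If nodes $2,\dots,k$ have no external arrivals, then $Q_k\le Q_k^{\rm sat}$ and $D_k\subset L_k^r$ from time $\sigma_k$ on.*

*(c) If all external arrivals are points of $A$, then $N_k\le\hat N_k$ from time $\sigma_k$ on.*

*Proof.* We use induction on $k$. For $k=1$, (a) and (b) follow from $L_1^r=S_1$.

For (a), monotonicity gives the inclusion up to $\sigma_{k-1}$. On $(\sigma_{k-1},\sigma_k)$ we have $D_k=S_k$.

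For (b), node $k$ is empty at $\sigma_k$, and its later input is contained in $L_{k-1}^r$. Monotonicity applies.

For (c), start from $N_0=\hat N_0=0$. At time $\sigma_k$ we have $N_k=N_{k-1}\le\hat N_{k-1}\le\hat N_k$. Afterwards, a point of $A$ raises $\hat N_k$ by one and $N_k$ by at most one. A point of $S_k$ replaces $N_k$ by $\max(N_k-1,N_{k-1})$, and likewise for $\hat N_k$. Both moves preserve the inequality. ∎

For $r=0$ the network starts empty, so the argument for (c) works from time $0$. Hence, under every policy, $N(t)$ is stochastically at most $G_{K,\varepsilon}$. Also, $N(t)$ is at least the length of the single queue driven by $A$ and $S_K$. Therefore
$$1/\varepsilon\le\bar T\le K/\varepsilon.\tag{3}$$

An *$\eta$-reference chain* with $n$ nodes starts at $r$ in equilibrium, has Poisson input of rate $1-\eta$ at node 1, and uses $S_1,\dots,S_n$. Its initial state and input are independent of everything else. Let $R$ be its Poisson output and $\varphi=\sigma_n-r$ its flush duration. By Lemma 1,
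$$L_n^r\subset R\ \text{ before } r+\varphi,\qquad R\subset L_n^r\ \text{ after } r+\varphi.\tag{4}$$

**Lemma 2.** *For $0<\eta<1$ and $t>0$,*
$$\Pr(\varphi>t)\le2^{n+1}e^{-\eta^2t/16}.\tag{5}$$
*If $\eta\le1/16$, then also*
$$\Pr\big(\varphi\le n/(64\eta^2)\big)\le3e^{-cn}.\tag{6}$$

*Proof.* Consider a stationary chain with two independent Poisson inputs, in which each service point goes to a high-priority packet if one is present. The high-priority packets form an equilibrium chain, and so do all packets together. Let $B$ count the low-priority arrivals in $(r,r+t]$.

For (5), take high-priority rate $1-\eta$ and low-priority rate $\eta/2$, and let $\varphi$ refer to the high-priority chain. Low-priority packets move only at points wasted by that chain. If $\varphi>t$, all $B$ packets are therefore still present at $r+t$. By the Poisson Chernoff bound and (2),
$$\Pr(\varphi>t)\le\Pr(B\le\eta t/4)+\Pr(G_{n,\eta/2}\ge\eta t/4)\le(1+2^n)e^{-\eta^2t/16}.$$

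For (6), take rates $1-8\eta$ and $7\eta$, let $\varphi$ refer to the total chain, and set $t=n/(64\eta^2)$. If $\varphi\le t$, the total content at $r+t$ is at most the high-priority content plus $B$. Thus
$$\Pr(\varphi\le t)\le\Pr\Big(G_{n,\eta}\le\frac n{2\eta}\Big)+\Pr\Big(G_{n,8\eta}\ge\frac n{4\eta}\Big)+\Pr\Big(B\ge\frac n{4\eta}\Big).$$
The first term is at most $(\sqrt e\,(1+\eta)/2)^n\le0.88^n$, because $E[e^{-\eta G_{1,\eta}}]\le(1+\eta)/2$. The second is at most $(2/e)^n$ by (2). The third is at most $e^{-n/(24\eta)}$, because $E[B]\le n/(8\eta)$. ∎

## III. Average Age of Information with an arbitrary uplink policy

### A. Reduction to the last queue

Let $V(s)$ be the time from $s$ until the first delivery of an update generated after $s$. For $s\le t$, we have $u(t)\le s$ exactly when $s+V(s)>t$. Hence
$$\int_0^\tau\Delta(t)\,dt=\int_0^\tau\min\{V(s),\tau-s\}\,ds.\tag{7}$$

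By FCFS, $V(s)$ is at least the time from $s$ to the $(Q_K(s)+1)$-th subsequent point of $S_K$. This time has mean $1+E[Q_K(s)]$. Its second moment is bounded in $s$, so truncation at $\tau-s$ does not affect its time average. Also, $u(t)$ is at most the latest generation time. We obtain
$$\bar\Delta\ge1+\bar Q_K,\qquad\bar\Delta\ge1/\rho.\tag{8}$$

Let $\pi_n$ be the average of $\Pr(Q_K(t)=n)$ over $[0,\tau]$. Since $E[N(t)]$ is bounded, the delivery rate tends to $\rho$, and $\pi_0\to\varepsilon$. The queue $Q_K$ rises at rate at most $2$, and it crosses each level downwards no more often than upwards. Thus $\pi_{n+1}\le2\pi_n$. With $j=\lfloor\log_2(1/\varepsilon)\rfloor$,
$$\bar Q_K\ge\sum_{n=1}^j(1-2^n\varepsilon)\ge j-2^{j+1}\varepsilon\ge\log_2(1/\varepsilon)-2.\tag{9}$$
The last step uses $z+2^{1-z}\le2$ for $z\in[0,1]$.

### B. Analysis with $K$ nodes

We now show that a large backlog cannot be kept away from the last node. Let $K\ge2$, $\rho\ge1/2$ and $r<t$. Let $H=S_K(r,t)-\hat D_K(r,t)\ge0$ be the number of points wasted by the last node of the restarted chain.

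If $\sigma_{K-1}>t$, Lemma 1(a) and monotonicity give $Q_K(t)\ge Q_K^{\rm sat}(t)$. Otherwise Lemma 1(c) gives $N_{K-1}(t)\le\hat N_K(t)$, while
$$N(t)\ge N(r)+A(r,t)-S_K(r,t)=N(r)+\hat N_K(t)-H.$$
So, under every policy,
$$Q_K(t)\ge\min\{Q_K^{\rm sat}(t),\,N(r)-H\}.\tag{10}$$
The pair $(Q_K^{\rm sat}(t),H)$ does not depend on the policy and is independent of $N(r)$.

Take $\eta\in[\varepsilon,1/2]$, and set
$$h=64K/\eta^2,\qquad t=r+h,\qquad x=\lfloor1/(2\eta)\rfloor,\qquad w=1024K/\eta.$$
Apply Lemma 1(b) and (5) to an $\eta$-reference chain with $K$ nodes. This gives
$$\Pr(Q_K^{\rm sat}(t)\ge x)\ge(1-\eta)^x-2^{K+1}e^{-4K}\ge0.49.$$

Thinning the input of the restarted chain to rate $1-\eta$ can only reduce its output, and leaves a mean content of at most $K/\eta$. Hence $E[\hat D_K(r,t)]\ge(1-\eta)h-K/\eta$, and $E[H]\le65K/\eta$. By Markov's inequality, $\Pr(H\ge w/2)\le0.13$.

Since $x\le w/2$ and $x+1>w/(2048K)$, (10) yields
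$$\Pr\big(2048K\,(1+Q_K(r+h))>w\big)\ge\tfrac13\Pr(N(r)\ge w).\tag{11}$$
As $\eta$ varies, this covers $2048K\le w\le w_0:=1024K/\varepsilon$. For smaller $w$, (11) holds with $h=0$, because its left side is $1$.

Average (11) over $r$ and integrate over $0<w\le w_0$. The shifts $h\le64K/\varepsilon^2$ do not affect time averages. By (2) and (3),
$$E[(N(r)-w_0)^+]\le2^{K+1}e^{-512K}/\varepsilon\le\bar N/2.$$
Therefore $2048K(1+\bar Q_K)\ge\bar N/6$, and (8) gives
$$\bar\Delta\ge c\,\bar T/K.\tag{12}$$
For $K=1$, (12) follows directly from (3) and (8). For $\rho<1/2$, it follows from $\bar T\le2K$ and $\bar\Delta\ge1$.

### C. Analysis without feedback from the last node

Suppose the policy makes no use of $S_K$. It may still observe the arrivals and the first $K-1$ queues. The input $I$ of node $K$ is then independent of $S_K$, and
$$Q_K(t)\ge I(t-y,t)-S_K(t-y,t),\qquad 0\le y\le t.$$

Fix $y_0$. For $t\ge y_0$, choose $y$ to maximize $\rho y-S_K(t-y,t)$ over $[0,y_0]$. This choice is independent of $I$, and its law does not depend on $t$. Since $E[I(0,t)]-\rho t=-E[N_{K-1}(t)]$ is bounded, the time average of $E[I(t-y,t)]$ tends to $\rho y$, uniformly for $y\le y_0$. Letting $y_0\to\infty$ gives
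$$\bar Q_K\ge E\Big[\sup_{y\ge0}\big(\rho y-S_K(0,y)\big)\Big].$$
This is a form of the principle that regular input minimizes queueing [15].

The process in the supremum has negative drift and no upward jumps. Its supremum is therefore exponential, with rate $\gamma>0$ solving $\rho\gamma=1-e^{-\gamma}$. From $1-e^{-\gamma}\le2\gamma/(2+\gamma)$ we get $1/\gamma\ge\rho/(2\varepsilon)$. Together with (8), (9) and (12), this proves the following.

**Theorem 1.** *In the model of Section II, for all $K\ge1$ and $0<\rho<1$, every policy satisfies*
$$\bar\Delta\ge\max\Big\{\frac1\rho,\ \log_2\frac1{1-\rho}-1,\ \frac{c\,\bar T}K\Big\},\qquad\bar T\ge\frac1{1-\rho}.$$
*A policy that makes no use of the service process of node $K$ also satisfies $\bar\Delta\ge1+\frac{\rho}{2(1-\rho)}$.*

## IV. Average Age of Information with a threshold uplink policy

### A. The policy and its age

Let $K\ge2$ and fix $\kappa\in(0,1]$. Throughout the analysis $\varepsilon$ is small enough in terms of $\kappa$, and $o(\cdot)$ refers to $\varepsilon\to0$, uniformly in $K$. Set
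$$m=\min\Big\{K-1,\Big\lfloor\frac1{\varepsilon\sqrt{\ln(1/\varepsilon)}}\Big\rfloor\Big\},\qquad b=\lceil(1+\kappa)\log_2(1/\varepsilon)\rceil,\qquad X=(Q_K-b)^+.$$

**Policy.** Each new update draws an independent mark $U$, uniform on $[0,1]$. It enters node $K$ if $U\le1/(1+X)$, and node $K-m$ otherwise.

The level $b$ is a logarithmic safety stock against idleness, as in [16]. Above it, occasional direct updates keep the destination fresh. We relabel nodes $K-m,\dots,K-1$ as $1,\dots,m$, and keep the name $K$ for the last node.

The queue lengths form a Markov chain that can reach the empty state from every state. Since $N(t)$ is stochastically at most $G_{m+1,\varepsilon}$, this chain is positive recurrent, and all its moments converge to finite stationary values. We may therefore work in steady state.

Define $v(n)=n+7+2(n-b)^+$, and let $\zeta$ be the first direct arrival to node $K$ after time $s$. Consider the process equal to $t-s+v(Q_K(t))$ before $\zeta$, and to $\zeta-s+Q_K(\zeta-)+1$ from then on. Before $\zeta$, its drift at $Q_K=n$ is at most
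$$1+v(n+1)-v(n)+\mathbf 1_{n>0}\big(v(n-1)-v(n)\big)-\rho\,\frac{6+2(n-b)^+}{1+(n-b)^+}.$$
The terms before the last one sum to $2$ at $n=0$, to $3$ at $n=b$, and to $1$ elsewhere. For $\rho\ge1/2$, the subtracted term is at least $3$ when $n\le b$, and is always at least $1$.

The process is thus a nonnegative supermartingale. The update sent at $\zeta$ is delivered after a further mean time $Q_K(\zeta-)+1$. Hence $E[V(s)]\le E[v(Q_K(s))]$, and (7) gives
$$\bar\Delta\le b+7+3E[X].\tag{13}$$

### B. Analysis of the network delay

Flow balance gives $\Pr(Q_K=0)=\varepsilon$. Let $Y$ have the law of $N$ given $Q_K=0$. Equating the rates at which $N$ crosses each level gives
$$\Pr(N=n)=\rho\Pr(N=n-1)+\varepsilon\Pr(Y=n).$$
Therefore, as in the decomposition of [17],
$$N\overset{d}{=}G_{1,\varepsilon}+Y\quad\text{with independent terms.}\tag{14}$$
We show that $Y$ is negligible.

Fix $\eta\in(0,1/4]$, depending only on $\kappa$, such that $(2-2\eta)^{1+\kappa}\ge2^{1+\kappa/2}$. Put $\ell=\sqrt{m/\varepsilon}$. Then $\ell\ge\varepsilon^{-1/2}$, $m=o(\ell)$ and $\ell=o(1/\varepsilon)$.

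Start an $\eta$-reference chain with $m$ nodes at time $0$, with output $R$ and flush duration $\varphi$. Let $Z$ be a walk on $\{0,\dots,b\}$ with $Z(\ell)=0$. It steps up at points of $A$ and $R$, and down at points of $S_K$, whenever the boundaries allow. These three Poisson processes are independent. Define
$$F=\{\varphi>\ell\}\cup\{Z(2\ell)=0\}\cup\{A(0,2\ell)>4\ell\}.$$
This event is independent of $N(0)$.

We first check that $\Pr(F)=o(\varepsilon)$. The first and third events have probability $o(\varepsilon)$, by (5) and the Chernoff bound. For $\varepsilon\le\eta$, the upward rate of $Z$ is at least $2-2\eta\ge3/2$. Its stationary mass at $0$ is thus at most $(2-2\eta)^{-b}\le\varepsilon^{1+\kappa/2}$. Since $b=o(\ell)$, the Chernoff bound shows that $Z$ reaches $b$ by time $2\ell$, except with probability $e^{-c\ell}$. After reaching $b$, it dominates a stationary copy driven by the same points. This bounds the second event.

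Next, $F$ must occur if $Q_K(2\ell)=0$ and $N(2\ell)>4\ell$. Suppose it does not. Then $N(2\ell)>A(0,2\ell)$, so some packet present at time $0$ is still in nodes $1,\dots,m$. The actual chain therefore has $\sigma_m>2\ell$. By (4) and Lemma 1(a),
$$R\subset L_m^0\subset D_m\quad\text{on }(\ell,2\ell].$$
Below level $b$, node $K$ also receives every point of $A$. Hence $Q_K\ge Z$ on this interval, which forces $Z(2\ell)=0$, a contradiction.

It follows that
$$\varepsilon E[Y^3]\le(4\ell)^3\varepsilon+E\big[(N(0)+A(0,2\ell))^3\mathbf 1_F\big]\le C\ell^3\varepsilon+o(\varepsilon)E[N^3].$$
The last step uses the independence of $F$ and $N(0)$, and $E[A(0,2\ell)^3\mathbf 1_F]\le(4\ell)^3\Pr(F)+C\ell^3e^{-c\ell}$.

Thus $\|Y\|_3\le C\ell+o(1)\|N\|_3$. By (14), $\|N\|_3\le2/\varepsilon+\|Y\|_3$. These norms are finite, so $\|Y\|_3=o(1/\varepsilon)$, and
$$\|N\|_3\le3/\varepsilon,\qquad\bar T=(1+o(1))/\varepsilon.\tag{15}$$

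### C. Analysis of the last queue

It remains to show that $X$ holds only a fraction of order $1/m$ of the backlog. The input of node 1 depends on $Q_K$, so the equilibrium formulas do not apply to the actual chain. We use the reference chains instead.

Fix $w\ge1/\varepsilon$, so that $w\ge m$, and put
$$\eta=\frac m{256w},\qquad t_1=\frac{256m}{\eta^2},\qquad t_2=t_1+\frac m{64\eta^2},\qquad t_3=\frac{1024m}{\eta^2}.$$
Take three reference chains with $m$ nodes. By (4)–(6), the following inclusions all hold except with probability $Ce^{-cm}$.

| Output | Parameter | Start time | Inclusion |
|---|---|---|---|
| $R_1$ | $\eta/2$ | $0$ | $R_1\subset L_m^0$ after $t_1$ |
| $R_2$ | $\eta$ | $t_1$ | $L_m^{t_1}\subset R_2$ on $(t_1,t_2]$ |
| $R_3$ | $\eta/256$ | $0$ | $L_m^0\subset R_3$ on $(0,t_3]$ |

The mean of $R_1(t_1,t_2)$ exceeds that of $R_2(t_1,t_2)$ by $2w$. Both counts are Poisson with means at most $1024w^2/m$, so each is within $w/4$ of its mean except with probability $2e^{-cm}$. Outside an event of probability $2\Pr(N>w)+Ce^{-cm}$, we therefore have the three inclusions and
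$$R_1(t_1,t_2)>w+R_2(t_1,t_2),\qquad N(t_1)\le w,\qquad N(t_2)\le w.\tag{16}$$
Call this the good event.

On every sample path,
$$D_m(t_1,t_2)\le N(t_1)+L_m^{t_1}(t_1,t_2).\tag{17}$$
To see this, give the packets present at $t_1$ the lowest priority, which changes no queue length. They account for at most $N(t_1)$ departures. The other packets form a chain that starts empty and is fed at node 1. By monotonicity, its output is contained in $L_m^{t_1}$.

Let $\sigma_m$ be the flush time of the actual chain from $r=0$. If $\sigma_m>t_2$ on the good event, then Lemma 1(a) and (17) give
$$R_1(t_1,t_2)\le D_m(t_1,t_2)\le w+R_2(t_1,t_2),$$
contradicting (16). So $\sigma_m\le t_2$ on the good event, and Lemma 1(b) gives
$$D_m\subset L_m^0\subset R_3\quad\text{on }(t_2,t_3].\tag{18}$$

Define a process $X'$ with $X'(t_2)=\lfloor w\rfloor$. It rises at points of $R_3$ and at points of $A$ whose marks satisfy $U\le1/(1+X')$. When positive, it falls at points of $S_K$. By (18), $X\le X'$ on $[t_2,t_3]$ on the good event.

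The process $R_3$ is independent of $A$, the marks and $S_K$. Unconditionally, $X'$ is thus a birth–death chain with death rate $1$ and birth rate $1-8a+\rho/(n+1)$ in state $n$, where $a=\eta/2048$. Let $\mathcal G$ be its generator and $f(n)=\cosh(an)$. Then
$$f(n+1)-f(n)+\mathbf 1_{n>0}\big(f(n-1)-f(n)\big)\le2a^2f(n).$$
Using $\cosh z-1\le\sinh z\le z\cosh z$ for $z\ge0$, and $e^a\le2$, we also have
$$a(f(n)-1)\le f(n+1)-f(n)\le2a^2(n+1)f(n).$$
These bounds give $\mathcal Gf\le-4a^2f+8a^2$. Since $4a(t_3-t_2)\ge w$,
$$E[f(X'(t_3))]\le2+e^{aw-4a^2(t_3-t_2)}\le3.$$
By stationarity and Markov's inequality, for every $x\ge0$,
$$\Pr(X>x)\le2\Pr(N>w)+Ce^{-cm}+6e^{-cmx/w}.\tag{19}$$

For $y\ge1$, take $x=y/(m\varepsilon)$ and $w=\sqrt y/\varepsilon$. By (15), $\Pr(N>w)\le27y^{-3/2}$. If $y\le m^2$, the other two terms of (19) are at most $Ce^{-c\sqrt y}$. If $y>m^2$, then $x>w$, and $\Pr(X>x)\le\Pr(N>w)$. In both cases $\Pr(m\varepsilon X>y)\le Cy^{-3/2}$. Integrating,
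$$E[X]\le\frac C{m\varepsilon}\le\frac{2C}{K\varepsilon}+2C\sqrt{\ln(1/\varepsilon)}.$$
With (13) and (15), this proves the following.

**Theorem 2.** *For each $\kappa\in(0,1]$ there is $\rho_0<1$ such that, for all $\rho\in[\rho_0,1)$ and $K\ge2$, the threshold policy satisfies*
$$\bar\Delta\le(1+2\kappa)\log_2\frac1{1-\rho}+\frac C{K(1-\rho)},\qquad\bar T\le\frac{1+\kappa}{1-\rho}.$$
*The constant $C$ does not depend on $\kappa$, $K$ or $\rho$.*

### D. Evaluation of the bounds

Take $\kappa=1$. If $K=1$ or $\rho<\rho_0$, direct uplinking has the age (1), which is then at most $C(1/\rho+1/(K\varepsilon))$. In all other cases Theorem 2 applies. Combining this with Theorem 1 gives the first claim below. Taking $\kappa$ arbitrarily small gives the second.

**Theorem 3.** *In the model of Section II, uniformly over $K\ge1$ and $0<\rho<1$,*
$$\Delta^*(K,\rho)=\Theta\Big(\frac1\rho+\log_2\frac1{1-\rho}+\frac1{K(1-\rho)}\Big).$$
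*If $\rho\to1$ and $K(1-\rho)\log\frac1{1-\rho}\to\infty$, then*
$$\Delta^*(K,\rho)=(1+o(1))\log_2\frac1{1-\rho}.$$

For $\rho\ge1/2$, the best possible gain over (1) is therefore of order
$$\min\Big\{K,\ \frac1{\varepsilon\log(1/\varepsilon)}\Big\}.$$
By (3) and Theorem 2, this gain costs nothing in mean delay to first order as $\rho\to1$. Without feedback from the last node, Theorem 1 limits the gain to a factor $2+o(1)$ for every $K$. That class includes the fixed splits of [1].

The assumption of equal rates matters. If the inter-satellite links have rate $\nu>1$, the comparison after Lemma 1 gives $\bar N_{K-1}\le(K-1)/(\nu-1)$. Then (8) gives $\bar\Delta\ge1/\varepsilon-(K-1)/(\nu-1)$, so there is no first-order gain for fixed $K$ and $\nu$.

## V. Conclusions

We have determined, up to universal constants, the minimum average AoI that uplink selection can achieve in a lossless FCFS chain of equal exponential links. Unloading the first nodes, which helps under fixed traffic splits, can be worse than the adaptive optimum by an unbounded factor. In heavy traffic, two entry points and the length of the last queue suffice to reach the optimal order.

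The results concern the aggregated flow at an externally given load. The lower bounds remain valid when devices see only some satellites, whereas the construction needs both entry points to be reachable and the feedback to be instantaneous. The constants in the term $1/(K(1-\rho))$ are not optimized, and the bounds do not establish a gain for a particular small $K$. The exact constant in that term, and the effects of limited visibility and delayed feedback, remain open.
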